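\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{rem}{Remark}
\let\eps=\varepsilon
\let\D=\Delta
\let\s=\sigma
\def\pr{\mathbf P}
\def\E{\mathbf E}
\def\cH{\mathcal H}
\def\R{\mathbb R}

\title{On large deviations of the estimators of the Hurst index and the diffusion coefficient of the fractional Gompertz diffusion process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare estimators for the fractional Gompertz diffusion by the probability that they miss the true value by a fixed amount. For the three consistent estimators of the diffusion coefficient given by Kubilius and Melichov we find the exact logarithmic asymptotics of both tails. Four different speeds occur. In particular, the ratio-of-sums estimator overestimates at speed $n^{2H(1-H)}$ and underestimates at speed $n^H$. For the Hurst index, dividing the increments by the value of the process raises the speed from $n^{2H/(2H+1)}$ to $n$.
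\end{abstract}

\section{Introduction}

The noise in an equation driven by a fractional Brownian motion (fBm) is usually estimated in two steps. The Hurst index is found from quadratic variations, and the result is inserted into an estimator of the diffusion coefficient. Kubilius and Melichov \cite{KM} compared several such procedures on the fractional Gompertz diffusion
\[
X_t=x_0+\int_0^t(\alpha X_s-\beta X_s\ln X_s)\,ds+\s\int_0^tX_s\,dB_s,\qquad 0\le t\le T.
\]
Here $x_0,\s>0$, $\alpha,\beta\in\R$, $B$ is an fBm with index $H\in(1/2,1)$, and the last integral is pathwise. The solution is $X=e^Y$, where
\begin{equation}\label{Y}
Y_t=\ln x_0+\int_0^t(\alpha-\beta Y_s)\,ds+\s B_t=\E Y_t+\s UB(t),\qquad
Uf(t)=f(t)-\beta\int_0^te^{-\beta(t-s)}f(s)\,ds.
\end{equation}
We allow $\beta=0$, which gives the geometric fBm.

In \cite{KM} three estimators of $\s^2$ are proved to be strongly consistent, and in simulations they behave much alike. Two of them even look interchangeable: one is the mean of the ratios $(\D X)^2/X^2$, and the other is the ratio of the means. We ask whether these estimators are also alike in their probability of a gross error, that is, of missing $\s^2$ by a fixed factor.

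They are not. We determine the speed and the constant for all six tails. The main result concerns the ratio of the means. It weights the observations by $X^2$, and a short excursion of $\ln X$ can put almost all of the weight on about $n^H$ of the $n$ observations. Both of its tails are governed by this event.

Large deviations of quadratic forms of stationary Gaussian sequences are studied in \cite{BGR,BD}. Deviation inequalities for quadratic statistics of the fBm itself, and for the resulting estimators of $H$, are given in \cite{BC,BNP,G}. For fractional equations, almost sure rates of convergence are proved in \cite{KMi}. Large and moderate deviations of realized volatility in Brownian models are treated in \cite{DGW,DGS,KO}; in the first two of these the diffusion coefficient is deterministic. We know of no earlier logarithmic asymptotics for these estimators in a fractional equation with multiplicative noise, and the concentration of the weights appears to be a new effect.

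Three ideas in the proofs are borrowed. They are the derivation of large deviations from Gaussian isoperimetry (see \cite{Le}), concentration--compactness \cite{Li}, and the Riccati transformation for random Schr\"odinger operators \cite{FL,Ha}.

Section 2 defines the estimators and states the results, and Section 3 compares them. Section 4 collects known facts, Section 5 studies the increments of $X$, and Section 6 proves the theorems. The Appendix shows that the constants are nondegenerate.

\section{Estimators}

Put $d=T/n$, $t_k=kd$ and $\eps=\s d^H$. For a function $f$ write $\D f_k=f(t_k)-f(t_{k-1})$ and $\D^2f_k=\D f_{k+1}-\D f_k$. Let
\[
V^{(1)}_n=\sum_{k=1}^n\Big(\frac{\D X_k}{X_{t_{k-1}}}\Big)^2,\qquad
V^{(2)}_n=\sum_{k=1}^{n-1}\Big(\frac{\D^2X_k}{X_{t_{k-1}}}\Big)^2,\qquad
\widetilde V_n=\sum_{k=1}^{n-1}(\D^2X_k)^2 .
\]
The parameters of the equation are fixed, and limits are taken as $n\to\infty$.

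\subsection{Hurst index estimators}

Fix distinct positive integers $r_1,\dots,r_\ell$ and reals $z_j$ with $\sum z_j=0$ and $\sum z_j\ln r_j=1$. Set
\[
\widehat H_n=-\frac12\sum_{j=1}^\ell z_j\ln\frac{V^{(2)}_{r_jn}}{r_jn}+O(n^{-1}),
\]
where the last term is nonrandom. This covers the regression estimator $\widehat H^{(3)}_n$ of \cite{KM} and the first of the two estimators
\[
\widehat H^{(1)}_n=\frac12-\frac1{2\ln2}\ln\frac{V^{(2)}_{2n}}{V^{(2)}_n},\qquad
\widetilde H_n=\frac12-\frac1{2\ln2}\ln\frac{\widetilde V_{2n}}{\widetilde V_n}.
\]
The second is its unnormalized predecessor \cite{KMi}. The asymptotic variance of $\sqrt n(\widehat H_n-H)$ is (see \cite{BLL,KM})
\[
\varsigma^2=\frac12\sum_{i,j}\frac{z_iz_j}{r_ir_j}\sum_{k=1}^{r_i}\sum_{l\in\mathbb Z}\varrho_{ij}^2(k,l).
\]
Here $\varrho_{ij}(k,l)$ is the correlation of the second differences of a two-sided fBm at $k/r_i$ with step $1/r_i$ and at $l/r_j$ with step $1/r_j$.

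\begin{thm}\label{T1}
We have $\varsigma^2>0$. For every $x>0$ and either sign,
\begin{equation}\label{H1}
\frac{\ln^2n}{n}\ln\pr\Big(\pm(\widehat H_n-H)\ge\frac{x}{\ln n}\Big)\to-\frac{x^2}{2\varsigma^2}.
\end{equation}
Moreover,
\begin{equation}\label{H2}
-\ln\pr\big(|\widehat H^{(1)}_n-H|\ge x\big)\asymp n,\qquad
-\ln\pr\big(|\widetilde H_n-H|\ge x\big)\asymp n^{2H/(2H+1)}.
\end{equation}
\end{thm}

\subsection{Diffusion coefficient estimators}

The estimators of \cite{KM} are
\[
\widehat\s^2_{1,n}=\frac{V^{(1)}_n}{nd^{2\widehat H_n}},\qquad
\widehat\s^2_{2,n}=\frac{V^{(2)}_n}{nd^{2\widehat H_n}(4-2^{2\widehat H_n})},\qquad
\widehat\s^2_{3,n}=\frac{\sum_{k=1}^n(\D X_k)^2}{d^{2\widehat H_n}\sum_{k=1}^nX^2_{t_{k-1}}}.
\]
Let $S_{i,n}$ denote $\widehat\s^2_{i,n}/\s^2$ with $\widehat H_n$ replaced by $H$.

Let $\cH$ be the Cameron--Martin space of the two-sided fBm. Its elements vanish at $0$, and
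\[
\|g\|^2=\frac1{2\pi\Gamma(2H+1)\sin\pi H}\int_\R|\widehat{g'}(x)|^2|x|^{2H-1}dx,\qquad \widehat f(x)=\int e^{-ixt}f(t)\,dt.
\]
The upper tails involve the constants
\[
\Lambda=\sup_{\|g\|\le1}\frac1T\int_0^T|(Ug)'|^2,\qquad
\kappa_H=\inf\Big\{\frac{\|y\|^2}2:\ \int_0^\infty e^{2y}<\infty,\ \int_0^\infty e^{2y}y'^2\ge\int_0^\infty e^{2y}\Big\}.
\]
For the lower tail we need the spectral density of fractional Gaussian noise,
\[
f_H(x)=2\Gamma(2H+1)\sin(\pi H)(1-\cos x)\sum_{j\in\mathbb Z}|x+2\pi j|^{-2H-1},
\]
and the function
\[
\Psi(\theta)=\frac1{4\pi}\int_{-\pi}^\pi\ln(1+2\theta f_H(x))\,dx,\qquad\theta\ge0.
\]
It is strictly concave, with $\Psi(0)=0$, $\Psi'(0+)=1$ and $\Psi'(\infty)=0$. So for $b\in(0,1)$ the equation $\Psi(\theta)=b\theta$ has a unique positive root $\vartheta(b)$, which is smooth and decreasing in $b$. Put
\[
J(a)=\int_0^{\sqrt{1-a}}\vartheta(a+x^2)\,dx,\qquad 0<a<1.
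\]

\begin{thm}\label{T2}
The constants $\Lambda$ and $\kappa_H$ are positive and finite. For $a>1$,
\begin{align}
d^{\,2-2H}\ln\pr(\widehat\s^2_{1,n}\ge a\s^2)&\to-\frac{a-1}{2\Lambda},\label{U1}\\
\frac{\ln^2n}{n}\ln\pr(\widehat\s^2_{2,n}\ge a\s^2)&\to-\frac{\ln^2a}{8\varsigma^2},\label{U2}\\
(\s d^H)^{2-2H}\ln\pr(\widehat\s^2_{3,n}\ge a\s^2)&\to-\kappa_H(a-1)^H.\label{U3}
\end{align}
For $0<a<1$,
\begin{align}
\frac{\ln^2n}{n}\ln\pr(\widehat\s^2_{i,n}\le a\s^2)&\to-\frac{\ln^2a}{8\varsigma^2},\qquad i=1,2,\label{L12}\\
\s d^H\ln\pr(\widehat\s^2_{3,n}\le a\s^2)&\to-J(a).\label{L3}
\end{align}
\end{thm}

\begin{rem}
The proof shows that \eqref{U1}, \eqref{U3} and \eqref{L3} also hold when $H$ is known. Hence a better estimator of $H$ would not improve these three tails.
\end{rem}

\section{Comparison of the estimators}

The table gives the order of $-\ln\pr$ for a gross error. Larger entries mean rarer errors.
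\[
\begin{array}{l|ccc}
&\widehat\s^2_{1,n}&\widehat\s^2_{2,n}&\widehat\s^2_{3,n}\\\hline
\text{overestimation}&n^{2-2H}&n/\ln^2n&n^{2H(1-H)}\\
\text{underestimation}&n/\ln^2n&n/\ln^2n&n^H
\end{array}
\]
For two-sided errors the asymptotic ranking is strict for all values of the parameters: $\widehat\s^2_{2,n}$ is the best and $\widehat\s^2_{3,n}$ is the worst. The limits for $\widehat\s^2_{3,n}$ do not depend on the drift, and it is the only one of the three whose exponents deteriorate as $\s$ grows.

The events used in the lower bounds explain the last column. On them the weight $X^2$ is concentrated in a window of length $w\asymp n^{H-1}$ at the boundary of $[0,T]$. This costs $w^{-2H}\asymp n^{2H(1-H)}$ in the exponent, and the slope of the peak already inflates the estimator by a fixed factor. To deflate it instead, the noise must also be small on the $nw\asymp n^H$ steps in the window.

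We have no closed form for $\kappa_H$, and \eqref{H2} gives orders only. The estimators $\widehat H^{(2)}_n$, $\widehat H^{(4)}_n$ and $\widehat\s_{4,n}$ of \cite{KM} are not considered here.

\section{Preliminaries}

The letters $c,C$ denote positive constants that do not depend on $n$.

\subsection{The Cameron--Martin space}

Let $q=1/(1-H)>2$. The derivatives of the elements of $\cH$ form the homogeneous Sobolev space of order $H-\frac12\in(0,\frac12)$. This gives the following facts (see \cite{BCD}).
\begin{itemize}
\item[(C1)] $\|g(s+r\,\cdot)-g(s)\|=|r|^H\|g\|$ and $|g(t)-g(s)|\le\|g\|\,|t-s|^H$. Functions with $g'\in C_c^\infty$ are dense in $\cH$.
\item[(C2)] $\|g'\|_{L^q(\R)}\le C\|g\|$. If $g_n\to g$ weakly in $\cH$, then $g_n'\to g'$ in $L^2_{\rm loc}$.
\item[(C3)] If $g(0)=0$ and $g',g''\in L^2(\R)$, then $\|g\|^2\le C\|g'\|_{L^2}^{3-2H}\|g''\|_{L^2}^{2H-1}$.
\item[(C4)] If $f\in C^{1/2}[0,T]$, then $\int_0^\cdot f$ extends to an element of $\cH$ of norm at most $C\|f\|_{C^{1/2}[0,T]}$.
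\end{itemize}
We regard $B$ as a random element of $C[0,T]$ and the statistics as functions of its path. The phrase ``let $B=f+g$'' means that they are evaluated at $(f+g)|_{[0,T]}$. For closed sets $A,A'$ we use the following inequalities (see \cite{Bo} for the first three).
\begin{itemize}
\item[(G1)] (Borell, Sudakov--Tsirelson.) If $\pr(B\in A)\ge\frac12$, then $\pr(B\notin A+\{g:\|g\|\le R\})\le e^{-R^2/2}$.
\item[(G2)] If $A$ is symmetric and $g\in\cH$, then $\pr(B\in A+g)\ge e^{-\|g\|^2/2}\,\pr(B\in A)$.
\item[(G3)] (Anderson.) Shifting a centered Gaussian vector does not increase the probability that it lies in a given symmetric convex set.
\item[(G4)] (Royen \cite{Ro}.) If $A,A'$ are symmetric and convex, then $\pr(B\in A\cap A')\ge\pr(B\in A)\pr(B\in A')$.
\end{itemize}

\subsection{Some results on fBm}

\emph{First differences.} Put $\xi_k(f)=d^{-H}\D f_k$, and let $\Gamma_N$ be the covariance matrix of $\xi_k=\xi_k(B)$, $k\le N$. Szeg\H o's theorem \cite{GS} gives
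\begin{equation}\label{Sz}
-\frac1N\ln\E e^{-\theta\sum_{k\le N}\xi_k^2}=\frac1{2N}\ln\det({\rm Id}+2\theta\Gamma_N)\to\Psi(\theta),\qquad N\to\infty.
\end{equation}
By monotonicity the convergence is locally uniform in $\theta\ge0$. For $b\in(0,1)$ let $\nu(b)=\Psi'(\vartheta(b))\in(0,b)$. Exponential tilting, as in the G\"artner--Ellis lower bound, turns \eqref{Sz} into
\begin{equation}\label{GE}
\liminf_{N\to\infty}\frac1N\ln\pr\Big(\sum_{k\le N}\xi_k^2\le\nu(b)N\Big)\ge-\mathcal I(b),\qquad \mathcal I(b)=\vartheta(b)(b-\nu(b)).
\end{equation}

\noindent\emph{Second differences.} Let
\[
Q_n=\frac1{nd^{2H}(4-2^{2H})}\sum_{k<n}(\D^2B_k)^2,\qquad \E Q_n=1-\frac1n.
\]
The correlations of the $\D^2B_k$ are summable, so their covariance matrix has norm at most $Cd^{2H}$. Hence, for $g\in\cH$ and $0<x\le1$ (compare \cite{BNP}),
\begin{equation}\label{Q}
\sum_k(\D^2g_k)^2\le Cd^{2H}\|g\|^2,\qquad \pr(|Q_n-\E Q_n|\ge x)\le2e^{-cnx^2}.
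\end{equation}

\noindent\emph{Typical paths.} Let $A$ be the set of $f$ with $f(0)=0$ and $|f(t)-f(s)|\le M|t-s|^{1/2}$ on $[0,T]$, where $M$ is chosen so that $\pr(B\in A)\ge3/4$. Let $A_n$ consist of those $f\in A$ for which
\[
\Big|\sum_{k\in I}(\xi_k(f)^2-1)\Big|\le\frac{\max(|I|,\sqrt n)}{\ln n}\quad\text{for every interval of indices }I,
\]
and for which the same holds for the standardized second differences on the grids with $n$ and $2n$ steps. For $f=B$ each sum lies in the second Wiener chaos and has variance at most $C|I|^{2-c}$. Hypercontractivity and a union bound therefore give $\pr(B\in A_n)\ge1/2$ for large $n$. The sets $A_n$ are closed and symmetric.

\section{Properties of the increments along atypical paths}

\begin{lem}\label{inc}
Fix $C_0$. Let $B=f+g$ with $f\in A$ and $\|g\|\le R$, where $1\le R^2\le C_0n$. Then, uniformly,
\begin{equation}\label{i1}
Y_t-Y_s=\s(B_t-B_s)+O(R|t-s|),\qquad \frac{\D X_k}{X_{t_{k-1}}}=(1+o(1))\D Y_k.
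\end{equation}
For every interval of indices $I$ with $R^2\le C_0|I|$,
\begin{equation}\label{i2}
\sum_{k\in I}\Big(\frac{\D^2X_k}{X_{t_{k-1}}}-\s\D^2B_k\Big)^2\le Cn^{-c}|I|\,d^{2H}.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{Y} and (C1) we have $\sup|Y|\le CR$, which gives the first relation. It follows that $\sup_t|Y_{t+d}-Y_t|\le C(d^{1/2}+Rd^H)\to0$. This gives the second relation, and also $\D^2Y_k=\s\D^2B_k+O(d)$. Since $|\D Y_k|\le Cd^{1/2}+\s|\D g_k|$,
\[
\frac{\D^2X_k}{X_{t_{k-1}}}=e^{\D Y_k+\D Y_{k+1}}-2e^{\D Y_k}+1=\s\D^2B_k+O\big(d+|\D g_k|^2+|\D g_{k+1}|^2\big).
\]
By (C2), $\sum_k|\D g_k|^q\le d^{q-1}\|g'\|_{L^q}^q\le(CRd^H)^q$. Therefore
\[
\sum_{k\in I}|\D g_k|^4\le C|I|^{(4H-3)_+}R^4d^{4H}\le C|I|\,d^{2H}n^{\max(1-2H,\,2H-2)}.
\]
The same bound holds with $k+1$ in place of $k$, and \eqref{i2} follows.
\end{proof}

\begin{lem}\label{shift}
Let $y\in\cH$ and $0<w_n\to0$. There are $g_n\in\cH$ such that $\s Ug_n=y(\cdot/w_n)$ on $[0,T]$ and $\s g_n(w_n\cdot)\to y$ in $\cH$. In particular $\s w_n^H\|g_n\|\to\|y\|$.
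\end{lem}

\begin{proof}
Take $\s g_n=y(\cdot/w_n)+\beta\int_0^\cdot y(s/w_n)\,ds$, with the integral extended beyond $[0,T]$ by (C4). It suffices to show that $w_n^H\|y(\cdot/w_n)\|_{C^{1/2}[0,T]}\to0$. By (C1) this quantity is at most $C\|y\|$. It is $O(w_n^{H-1/2})$ when $y'\in C_c^\infty$, and such $y$ are dense.
\end{proof}

To study $S_{3,n}$ we use the time $u=t/w$, where $w=d/\eps\to0$. Note that $\s w^H=\eps^{1-H}$. The interval $[0,T)$ becomes $[0,n\eps)$, and $n\eps\to\infty$. Let $B=f_n+g_n$. On the cell $[(k-1)\eps,k\eps)$ put
\[
\psi_n=X_{t_{k-1}},\qquad D_n=\frac{\D X_k}{\eps X_{t_{k-1}}},\qquad \bar\xi_n=\xi_k(f_n).
\]
Let $P_n$ denote averaging over cells. For a given $a>0$ put
\[
\mathcal E_n(G)=\int_G\psi_n^2(D_n^2-a)\,du.
\]
Then $S_{3,n}-a$ has the sign of $\mathcal E_n([0,n\eps))$.

\begin{lem}\label{loc}
Suppose that $f_n\in A$ and that $y_n=\s g_n(w\,\cdot)$ is bounded in $\cH$. Then, uniformly on $[0,n\eps)$ for bounded $|u-u'|$,
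\begin{equation}\label{l1}
\ln\frac{\psi_n(u)}{\psi_n(u')}=y_n(u)-y_n(u')+o(1),\qquad D_n=(1+o(1))\big(\bar\xi_n+P_ny_n'+o(1)\big).
\end{equation}
Suppose also that $u_n\in[0,n\eps)$ and $y_n(u_n+\cdot)-y_n(u_n)\to y$ weakly in $\cH$. Let $G_n\subset[0,n\eps)$ be intervals such that $G_n-u_n$ tends to a bounded interval $G$ and $\int_{G_n}\bar\xi_n^2=O(1)$. Then
\begin{equation}\label{l2}
\frac{\mathcal E_n(G_n)}{\psi_n(u_n)^2}=\int_Ge^{2y}(y'^2-a)+\int_{G_n}e^{2y(u-u_n)}\bar\xi_n(u)^2\,du+o(1).
\end{equation}
If $f_n\in A_n$, then $\int_{G'}\bar\xi_n^2=|G'|+o(1)$ uniformly over intervals $G'$ of bounded length, and \eqref{l2} tends to $\int_Ge^{2y}(y'^2+1-a)$.
\end{lem}

\begin{proof}
Apply \eqref{i1} with $R=Cw^{-H}$. Since $Rw\to0$, the drift contributes $o(1)$ to both relations in \eqref{l1}. In the first one, $f_n$ contributes $O(w^{1/2})$ and the discretization of $y_n$ contributes $O(\eps^H)$. This proves \eqref{l1}.

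Now translate by $u_n$. By (C2), $P_ny_n'\to y'$ in $L^2_{\rm loc}$ and $\psi_n/\psi_n(u_n)\to e^y$ locally uniformly. The integral of $\bar\xi_n$ over the $k$th cell is $\s\D(f_n)_k$, so its integral over an interval of bounded length is $O(w^{1/2})$. Thus $\bar\xi_n\mathbf 1_{G_n}\to0$ weakly in $L^2$. The cross term in $D_n^2$ vanishes in the limit, which gives \eqref{l2}. The last statement follows from the definition of $A_n$, since $\eps\sqrt n\to0$.
\end{proof}

At the speed $n^H$ the drift need not be small. The next lemma removes it by conditioning. Write
\[
B_t=c_H\int_\R\big((t-s)_+^{H-1/2}-(-s)_+^{H-1/2}\big)dW_s
\]
with a Wiener process $W$. Given an integer $K$ and a number $L\ge1$, let $\mathcal F_j$ be generated by the increments of $W$ up to time $t_{jK}$. Put $\zeta_k=\D Y_k/\eps$ and
\[
v_j=\min\Big\{L,\ \frac1K\sum_{k=jK+1}^{jK+K}(\zeta_k-\bar\zeta_j)^2\Big\},\qquad 0\le j<N=\lfloor n/K\rfloor,
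\]
where $\bar\zeta_j$ is the mean over the same block. Thus $v_j$ is $\mathcal F_{j+1}$-measurable.

\begin{lem}\label{cond}
For any $\Theta,\delta>0$ there are $K$ and $L$ such that, for large $n$, all $j<N$ and all $\mathcal F_j$-measurable $\theta\in[0,\Theta]$,
\[
\E\big(e^{-K\theta v_j}\mid\mathcal F_j\big)\le e^{-K(\Psi(\theta)-\delta)}.
\]
\end{lem}

\begin{proof}
After time $t_{jK}$, the process $B$ is an $\mathcal F_j$-measurable function plus an independent copy of $B^\circ_t=c_H\int_0^t(t-s)^{H-1/2}dW_s$. By \eqref{Y}, the $j$th block of $(\zeta_k)$ is an $\mathcal F_j$-measurable vector plus an independent copy of $(d^{-H}\D(UB^\circ)_k)_{k\le K}$. By self-similarity, the covariance of the latter tends to the covariance $\Gamma_K^\circ$ of the first $K$ unit increments of $B^\circ$.

As a function of the block, $v_j$ has symmetric convex sublevel sets. By (G3), deleting the $\mathcal F_j$-measurable vector can only increase the conditional expectation. As $n\to\infty$ and then $L\to\infty$, the resulting bound tends to $\det({\rm Id}+2\theta\Pi\Gamma_K^\circ\Pi)^{-1/2}$, where $\Pi$ is the orthogonal projection onto vectors with zero sum. By monotonicity this is uniform in $\theta\in[0,\Theta]$.

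The matrix $\Gamma_K-\Gamma_K^\circ$ is positive semidefinite. Its $k$th diagonal entry is
\[
c_H^2\int_0^\infty\big((k+s)^{H-1/2}-(k-1+s)^{H-1/2}\big)^2ds=O(k^{2H-2}),
\]
so its trace is $o(K)$. Concavity of $\ln\det$ and interlacing of eigenvalues give
\[
\ln\det({\rm Id}+2\theta\Gamma_K)\le\ln\det({\rm Id}+2\theta\Pi\Gamma_K^\circ\Pi)+\ln(1+2\theta K)+2\theta\,{\rm tr}(\Gamma_K-\Gamma_K^\circ).
\]
Now use \eqref{Sz}, choosing first $K$ and then $L$ large.
\end{proof}

\section{Proofs of the main Theorems}

The statements about $\varsigma^2$, $\Lambda$ and $\kappa_H$ are proved in the Appendix.

\subsection{Proof of Theorem \ref{T1}}

1. By (G1) and \eqref{i2} with $R=\sqrt n$,
\begin{equation}\label{SQ}
\pr\big(|\sqrt{S_{2,n}}-\sqrt{Q_n}|>Cn^{-c}\big)\le e^{-n/2}.
\end{equation}
Also $\widehat H_n-H=-\frac12\sum z_j\ln S_{2,r_jn}+O(1/n)$. Use \eqref{Q} with $x=\ln^{-3/4}n$. Outside an event of probability at most $C\exp(-cn\ln^{-3/2}n)$ we get
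\begin{equation}\label{lin}
S_{2,n}=1+o(1),\qquad \widehat H_n-H=Z_n+O(\ln^{-3/2}n)=o(1),
\end{equation}
where $Z_n=-\frac12\sum_jz_j(Q_{r_jn}-\E Q_{r_jn})$. The exceptional event is negligible at speed $n/\ln^2n$.

Diagonalize $Z_n=\sum\mu_i(\mathcal N_i^2-1)$ with independent standard normal $\mathcal N_i$. Then $\max|\mu_i|\le C/n$ by \eqref{Q}, and $2n\sum\mu_i^2=n\,{\rm Var}\,Z_n\to\varsigma^2$. For $z\ne0$ and $\lambda=zn/(\varsigma^2\ln n)$ it follows that
\[
\ln\E e^{\lambda Z_n}\sim\frac{z^2}{2\varsigma^2}\,\frac n{\ln^2n}.
\]
Chernoff's inequality gives the upper bound in \eqref{H1}.

Let $\widetilde\pr$ have density proportional to $e^{\lambda Z_n}$. Under $\widetilde\pr$ the $\mathcal N_i$ are independent centered Gaussians with variances $(1-2\lambda\mu_i)^{-1}=1+o(1)$, and $Z_n\ln n\to z$ in probability. Hence, for any $\eta>0$ and any events $F_n$ with $\liminf\widetilde\pr(F_n)>0$,
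\begin{equation}\label{tilt}
\liminf\frac{\ln^2n}n\ln\pr\big(F_n\cap\{|Z_n\ln n-z|<\eta\}\big)\ge-\frac{z^2}{2\varsigma^2}.
\end{equation}
This gives the lower bound in \eqref{H1}.

\medskip\noindent
2. We bound the probabilities in \eqref{H2} from above. For $\widehat H^{(1)}_n$ it is enough to use \eqref{Q} and \eqref{SQ}.

For $\widetilde H_n$ put $m=\lceil n^{2H/(2H+1)}\rceil$ and $\tau=md$. Then $m/\sqrt n\to\infty$ and $m\tau^{2H}\asymp1$. Cut $[0,T)$ into blocks of length $\tau$, the last one having length in $[\tau,2\tau)$. Assign each second difference to the block containing its midpoint.

Let $B=f+g$ with $f\in A_n$ and $\|g\|^2\le\eta^2m$, where $\eta$ is small. By \eqref{i1}, $Y$ oscillates by at most $C\eta+o(1)$ on a block. Consider a block with $m'$ steps. By \eqref{Q} and \eqref{i2}, its contribution to $V^{(2)}_n$ is
\[
(4-2^{2H})m'\eps^2\,(1+O(\eta)+o(1)),
\]
and its contribution to $V^{(2)}_{2n}$ is $2^{1-2H}$ times an expression of the same form. Inserting the weights $X^2$ and summing over blocks gives $\widetilde V_{2n}/\widetilde V_n=2^{1-2H}(1+O(\eta)+o(1))$. So $|\widetilde H_n-H|<x$ if $\eta$ is small, and (G1) bounds the probability of error by $e^{-\eta^2m/2}$.

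\medskip\noindent
3. We bound the same probabilities from below. For $\gamma>0$ and $l\le n$ let
\[
\phi_l(t)=\gamma d^H\sin^2(\pi t/d)\,\mathbf 1_{[0,ld]}(t).
\]
By (C3), $\|\phi_l\|^2\le C\gamma^2l$. This function vanishes on the grid with $n$ steps. On the grid with $2n$ steps its first $2l-1$ second differences are $\pm2\gamma d^H$. Below, $c$ and $C$ do not depend on $\gamma$, and $n$ is large in terms of $\gamma$.

On $A_n+\phi_n$, \eqref{i2} gives $S_{2,n}\le2$ and $\sqrt{S_{2,2n}}\ge c\gamma-C$. For large $\gamma$ this forces $\widehat H^{(1)}_n\le H-x$. By (G2) the probability is at least $\frac12e^{-C\gamma^2n}$.

For $\widetilde H_n$ choose $y\in\cH$ equal to $-\ln(1+u)$ for $u\ge0$, which is possible by (C3). Take $g_n$ from Lemma \ref{shift} with $w_n=\tau$, so that $\|g_n\|^2\le Cm$. On $A_n+g_n+\phi_m$ we have $c\le(1+t/\tau)X_t\le C$ by \eqref{Y}. By \eqref{Q} and \eqref{i2}, the $j$th block contributes at most $Cj^{-2}m\eps^2$ to $\widetilde V_n$. For large $\gamma$, the first block contributes at least $(c\gamma-C)^2m\eps^2$ to $\widetilde V_{2n}$, and so $\widetilde H_n\le H-x$. By (G2) the probability is at least $\frac12e^{-C\gamma^2m}$. \qed

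\subsection{Proof of Theorem \ref{T2}: the first two estimators}

For $i=1,3$ we have
\[
\widehat\s^2_{i,n}/\s^2=d^{-2(\widehat H_n-H)}S_{i,n}.
\]
By \eqref{H1}, the first factor leaves a fixed neighborhood of $1$ with probability at most $e^{-cn/\ln^2n}$. The limits in \eqref{U1}, \eqref{U3} and \eqref{L3} are continuous in $a$. So it suffices to prove these three relations for $S_{1,n}$ and $S_{3,n}$.

\medskip\noindent
1. When \eqref{lin} holds, $\ln(\widehat\s^2_{2,n}/\s^2)=2(\widehat H_n-H)\ln n+o(1)$. Thus \eqref{H1} gives \eqref{U2}, and also \eqref{L12} for $i=2$.

\medskip\noindent
2. Let $0<b<1$. Choose $\theta,\delta>0$ with $\Psi(\theta)-\delta>b\theta$. Since $\sum\zeta_k^2\ge K\sum v_j$, Lemma \ref{cond} and Chernoff's inequality give $\pr(\sum\zeta_k^2\le bn)\le e^{-cn}$. By (G1) and \eqref{i1} with $R=\sqrt n$, it follows that $\pr(S_{1,n}\le1-\eta)\le e^{-cn}$ for each $\eta>0$. Together with \eqref{H1}, this gives the upper bound in \eqref{L12} for $i=1$.

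Under $\widetilde\pr$, the variable $\D Y_k$ is Gaussian with mean $O(d)$ and variance $(1+o(1))\eps^2$, uniformly in $k$. Hence $\widetilde\E S_{1,n}\to1$. By Markov's inequality we may take $F_n=\{S_{1,n}\le1+\eta\}$ in \eqref{tilt}. Taking $z<\frac12\ln\frac a{1+\eta}$, and letting $\eta\to0$ and $z\to\frac12\ln a$, gives the lower bound.

\medskip\noindent
3. To prove \eqref{U1}, let $B=f_n+d^{H-1}g_n$, where $f_n\in A_n$ and $g_n\to g$ weakly in $\cH$. By \eqref{Y},
\[
\zeta_k=\xi_k(f_n)+d^{-1}\D(Ug_n)_k+O(d^{1-H}).
\]
View these terms as step functions on $[0,T]$. The first has squared $L^2$ norm tending to $T$. It tends weakly to $0$, because its primitive is $O(d^{1-H})$. The second tends to $(Ug)'$ in $L^2$ by (C2). So \eqref{i1} gives
\[
S_{1,n}\to1+\frac1T\int_0^T|(Ug)'|^2.
\]
If $\Lambda R^2<a-1$, weak compactness shows that $S_{1,n}<a$ on $A_n+\{g:\|g\|\le Rd^{H-1}\}$ for large $n$. Then (G1) gives the upper bound. If $\Lambda R^2>a-1$, there is $g$ with $\|g\|\le R$ such that $S_{1,n}>a$ on $A_n+d^{H-1}g$ for large $n$. Then (G2) gives the lower bound.

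\subsection{Proof of Theorem \ref{T2}: the upper tail of the third estimator}

Let $a>1$. By (C1), for any half-line $\Omega$ and any $x>0$,
\begin{equation}\label{var}
\inf\Big\{\frac{\|y\|^2}2:\ \int_\Omega e^{2y}<\infty,\ \int_\Omega e^{2y}y'^2\ge x\int_\Omega e^{2y}\Big\}=\kappa_Hx^H.
\end{equation}

\noindent
1. \emph{Lower bound.} Let $y\in\cH$ satisfy $\int_0^\infty e^{2y}<\infty$ and $\int_0^\infty e^{2y}(y'^2+1-a)>0$. Take $g_n$ from Lemma \ref{shift} with $w_n=w$, and let $f_n\in A_n$ be arbitrary. For $B=f_n+g_n$ the function $Y-y(\cdot/w)$ is uniformly bounded, so $\psi_n\le Ce^y$. Lemma \ref{loc} with $u_n=0$ gives, for any $u_1>0$,
\[
\liminf\mathcal E_n([0,n\eps))\ge x_0^2\int_0^{u_1}e^{2y}(y'^2+1-a)-C\int_{u_1}^\infty e^{2y}.
\]
This is positive for large $u_1$. Hence $S_{3,n}>a$ on $A_n+g_n$ for large $n$. By (G2),
\[
\liminf\eps^{2-2H}\ln\pr(S_{3,n}\ge a)\ge-\|y\|^2/2.
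\]
Now use \eqref{var} with $x\downarrow a-1$.

\medskip\noindent
2. \emph{Upper bound.} Let $R^2/2<\kappa_H(a-1)^H$. By (G1) it suffices to show that $S_{3,n}<a$ on $A_n+\{g:\|g\|\le R\eps^{H-1}\}$ for large $n$. Suppose this fails along a subsequence of paths $f_n+g_n$. Then $\|y_n\|\le R$ and $\mathcal E_n([0,n\eps))\ge0$. We pass to further subsequences freely.

Partition $[0,n\eps)$ into intervals which are unions of cells and have lengths in $[1,2]$. Call such an interval $G$ good if $\|y_n'\|_{L^q(G)}\le\delta$, and bad otherwise. By Lemma \ref{loc}, on a good interval $\ln\psi_n$ oscillates by at most $2\delta+o(1)$, and $\|D_n\|_{L^2(G)}\le|G|^{1/2}+2\delta+o(1)$. Fix $\delta$ so small that, for large $n$,
\begin{equation}\label{good}
\mathcal E_n(G)\le-\frac{a-1}2\int_G\psi_n^2\qquad\text{for every good }G.
\end{equation}
Then there is at least one bad interval, and by (C2) their number is bounded.

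We may assume that this number is constant, and that the distance between any two bad intervals either stays bounded or tends to infinity. So they form clusters of bounded diameter that move apart. Cut $[0,n\eps)$ at the partition points nearest to the midpoints between consecutive clusters. One of the pieces, $\Omega_n$, has $\mathcal E_n(\Omega_n)\ge0$. Let $u_n$ be a point of its cluster. We may assume that $\Omega_n-u_n$ tends to an interval $\Omega$, necessarily a half-line or $\R$. We may also assume that $y_n(u_n+\cdot)-y_n(u_n)\to y$ weakly, so that $\|y\|\le R$.

For an integer $l\ge1$, let $G_n^l$ be the union of the partition intervals in $\Omega_n$ that meet $[u_n-l,u_n+l]$. By a diagonal argument, $G_n^l-u_n\to G^l$ for each $l$, and $G^l$ increases to $\Omega$. For large $l$ the set $G_n^l$ contains the cluster, so \eqref{good} gives
\[
\mathcal E_n(G_n^l)\ge\frac{a-1}2\int_{\Omega_n\setminus G_n^l}\psi_n^2.
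\]
Divide by $\psi_n(u_n)^2$. Lemma \ref{loc} and Fatou's lemma give
\[
\int_{G^l}e^{2y}(y'^2+1-a)\ge\frac{a-1}2\int_{\Omega\setminus G^l}e^{2y}.
\]
The left side is finite, so $\int_\Omega e^{2y}<\infty$. Letting $l\to\infty$ gives $\int_\Omega e^{2y}y'^2\ge(a-1)\int_\Omega e^{2y}$. If $\Omega=\R$, this inequality also holds on $(-\infty,0]$ or on $[0,\infty)$. By \eqref{var}, $R^2/2\ge\kappa_H(a-1)^H$, a contradiction. This proves \eqref{U3}.

\subsection{Proof of Theorem \ref{T2}: the lower tail of the third estimator}

Let $0<a<1$. Steps 1 and 2 give the upper bound in \eqref{L3}, and Steps 3 and 4 give the lower bound.

\medskip\noindent
1. \emph{Reduction to a discrete Schr\"odinger form.} Fix $a<a_1<a_2<1$ and $\bar\rho>0$ with $a_2+\bar\rho^2<1$. Put
\[
\theta(x)=\vartheta(a_2+x^2),\qquad \Phi(x)=\int_0^x\theta,\qquad \delta=\tfrac13(a_2-a_1)\theta(\bar\rho).
\]
Take $K,L$ from Lemma \ref{cond} with this $\delta$ and $\Theta=\theta(0)$. Choose $\eta>0$ with $a(1+\eta)^3+\eta\le a_1$. Let $x_j=X_{t_{jK}}$, and let $\Sigma_j$ be the sum of $(\D X_k)^2$ over the $j$th block. The block $j=N$ is incomplete and may be empty.

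We claim that for large $n$, every path and every $j<N$,
\begin{equation}\label{blk}
(1+\eta)\Sigma_j\ge K^{-1}(x_{j+1}-x_j)^2+K\eps^2(v_j-\eta)x_j^2.
\end{equation}
Indeed, $\Sigma_j-K^{-1}(x_{j+1}-x_j)^2$ is the sum of squared deviations of the $\D X_k$ from their block mean. Let $\gamma=(4KL/\eta)^{1/2}$. If $|\zeta_k|\le\gamma$ throughout the block, then $\D X_k=\eps x_j(\zeta_k+O(\eps))$, and \eqref{blk} follows. Otherwise, the first $k$ with $|\zeta_k|>\gamma$ satisfies
\[
|\D X_k|\ge x_je^{-K\gamma\eps}(1-e^{-\gamma\eps})\ge\gamma\eps x_j/2.
\]
Then $\eta\Sigma_j\ge KL\eps^2x_j^2$, and \eqref{blk} follows again.

In every block $X_{t_{k-1}}\le x_j+\sqrt{K\Sigma_j}$. So the sum of $X_{t_{k-1}}^2$ over the block is at most $(1+\eta)Kx_j^2+C\Sigma_j$. For large $n$, the event $S_{3,n}\le a$ therefore implies
\[
\sum_{j\le N}\Sigma_j\le a(1+\eta)^2K\eps^2\sum_{j\le N}x_j^2.
\]
Combining this with \eqref{blk} and writing $h=K\eps$, we get
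\begin{equation}\label{Sch}
\sum_{j<N}\big[(x_{j+1}-x_j)^2+h^2(v_j-a_1)x_j^2\big]\le h^2x_N^2.
\end{equation}

\medskip\noindent
2. \emph{The Riccati recursion.} Define
\[
\rho_0=0,\qquad \omega_j=\rho_j+h(a_1-v_j),\qquad \rho_{j+1}=\frac{\omega_j}{1-h\omega_j}.
\]
Stop at $j=N$, or earlier as soon as $\rho_j\ge\bar\rho$. Each $\rho_j$ is $\mathcal F_j$-measurable. Since $v_j\le L$, induction gives $\rho_j\ge-\sqrt L$. Hence
\begin{equation}\label{ric}
\rho_{j+1}-\rho_j=h(a_1+\rho_j^2-v_j)+O(h^2)=O(h).
\end{equation}
The $j$th summand in \eqref{Sch} equals
\[
h\rho_jx_j^2-h\rho_{j+1}x_{j+1}^2+(1-h\omega_j)\Big(x_j-\frac{x_{j+1}}{1-h\omega_j}\Big)^2.
\]
So \eqref{Sch} implies that either the sequence reaches $[\bar\rho,\infty)$, or $\rho_N\ge-h$.

Suppose $|\rho_j|<\bar\rho$. By the definition of $\vartheta$ we have $\Psi(\theta(\rho_j))=\theta(\rho_j)(a_2+\rho_j^2)$. Thus \eqref{ric} and Lemma \ref{cond} give, for large $n$,
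\[
\E\big(e^{(\Phi(\rho_{j+1})-\Phi(\rho_j))/\eps}\mid\mathcal F_j\big)\le e^{-K\theta(\rho_j)(a_2-a_1)+K\delta+O(h)}\le e^{-K\delta}.
\]
Consequently, for fixed $i<l\le N$ and real $z$,
\begin{equation}\label{cross}
\pr\big(|\rho_j|<\bar\rho\text{ for }i\le j<l,\ \ \Phi(\rho_l)-\Phi(\rho_i)\ge z\big)\le e^{-z/\eps-K\delta(l-i)}.
\end{equation}
The function $\Phi$ is odd and increasing. On the event \eqref{Sch}, one of the following cases occurs, and each produces an event of the form \eqref{cross}.
\begin{itemize}
\item The sequence reaches $[\bar\rho,\infty)$ at a time $l$. Let $i$ be the last earlier index with $\rho_i\le0$, and take $z=\Phi(\bar\rho)$.
\item It stays below $\bar\rho$ and visits $(-\infty,-\bar\rho]$. Let $i-1$ be the last such visit, and take $l=N$ and $z=\Phi(\bar\rho)-Ch$.
\item It stays in $(-\bar\rho,\bar\rho)$. Take $i=0$, $l=N$ and $z=-Ch$.
\end{itemize}
Summing over $i$ and $l$ gives
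\[
\pr(S_{3,n}\le a)\le Cn^2e^{-\Phi(\bar\rho)/\eps}+Ce^{-\delta n}.
\]
Since $\eps\ln n\to0$ and $\eps n\to\infty$, we get $\limsup\eps\ln\pr(S_{3,n}\le a)\le-\Phi(\bar\rho)$. Finally, $\Phi(\bar\rho)\to J(a)$ as $a_2\downarrow a$ and $\bar\rho\uparrow\sqrt{1-a}$.

\medskip\noindent
3. \emph{A nearly optimal profile.} Now fix $0<a_0<a$ and $\bar\rho>0$ with $1-a<\bar\rho^2<1-a_0$. Solve
\[
\rho'=b-\nu(b),\qquad b=a_0+\rho^2,\qquad\rho(0)=0.
\]
The right side is smooth and positive for $0\le\rho\le\bar\rho$, so $\rho$ reaches $\bar\rho$ at a finite time $u_0$. Put $\rho=\bar\rho$ after $u_0$, and $\varphi(u)=\exp(-\int_0^u\rho)$. On $[0,u_0]$ we have $\varphi''=(\nu(b)-a_0)\varphi$. Integration by parts gives
\[
\int_0^\infty(\varphi'^2-a\varphi^2)+\int_0^{u_0}\nu(b)\varphi^2+\int_{u_0}^\infty\varphi^2\le\varphi(u_0)^2\Big(-\bar\rho+\frac{\bar\rho^2+1-a}{2\bar\rho}\Big)<0.
\]
Also $\int_0^{u_0}\mathcal I(b(u))\,du=\int_0^{\bar\rho}\vartheta(a_0+x^2)\,dx<J(a_0)$.

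Approximate $\varphi$ in $W^{1,2}(0,\infty)$ by a smooth positive function equal to $c/(1+u)$ for large $u$. Normalize it to equal $1$ at $0$, and call it $\varphi$ again. By (C3), $y=\ln\varphi$ extends to an element of $\cH$ with bounded derivative. Both inequalities above are strict. So we can choose $\eta>0$, a partition of $[0,u_0]$ into finitely many intervals $G_i$, and numbers $b_i\in(0,1)$ such that $\sum_i\mathcal I(b_i)|G_i|<J(a_0)$ and
\[
\mathcal E:=\int_0^\infty(\varphi'^2-a\varphi^2)+\sum_i\nu(b_i)|G_i|\sup_{G_i}\varphi^2+(1+\eta)\int_{u_0}^\infty\varphi^2<0.
\]

\medskip\noindent
4. \emph{The probability of this profile.} Let $I_i$ be the set of indices of the cells that meet $G_i$, and fix $u_1>u_0$. Let $A_n'$ be the set of $f_n\in A$ such that
\[
\sum_{k\in I_i}\xi_k(f_n)^2\le\nu(b_i)|I_i|\quad\text{for all }i,
\]
\[
\int_{u_0}^{u_1}\varphi^2\bar\xi_n^2\le(1+\eta)\int_{u_0}^{u_1}\varphi^2,\qquad
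\int_{u_1}^{n\eps}\varphi^2\bar\xi_n^2\le2\int_{u_1}^\infty\varphi^2.
\]
The set $A$ is symmetric and convex, and so is the set defined by each of these conditions. By Markov's inequality, the last two conditions have probabilities bounded away from $0$. Since $\eps|I_i|\to|G_i|$, (G4) and \eqref{GE} give $\pr(B\in A_n')\ge e^{-J(a_0)/\eps}$ for large $n$.

Take $g_n$ from Lemma \ref{shift} with $w_n=w$, and let $B=f_n+g_n$ with arbitrary $f_n\in A_n'$. By \eqref{Y} and \eqref{i1}, $\psi_n\le C\varphi$ and $|D_n|\le C(1+|\bar\xi_n|)$. Use these bounds beyond $u_1$, and use \eqref{l2} on $[0,u_1]$. This gives
\[
\limsup\mathcal E_n([0,n\eps))\le x_0^2\,\mathcal E+C\int_{u_1}^\infty\varphi^2,
\]
with $C$ independent of $u_1$. Choose $u_1$ so that the right side is negative. Then $S_{3,n}<a$ on $A_n'+g_n$ for large $n$.

Since $H>1/2$, we have $\|g_n\|^2=O(\eps^{2H-2})=o(1/\eps)$. So (G2) gives $\liminf\eps\ln\pr(S_{3,n}\le a)\ge-J(a_0)$. Letting $a_0\uparrow a$ proves \eqref{L3} and completes the proof of Theorem \ref{T2}. \qed

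\section*{Appendix}

\subsubsection*{Nondegeneracy of the constants}

\begin{lem}
The constants $\varsigma^2$, $\Lambda$ and $\kappa_H$ are positive and finite.
\end{lem}

\begin{proof}
The constant $\Lambda$ is finite by (C2), and it is positive because $U$ is injective.

The series for $\varsigma^2$ converges because the correlations are summable. Discard the $r_j$ with $z_j=0$, and let $r\ge2$ be the largest remaining one. Then $1/r\notin r_j^{-1}\mathbb Z$ for $r_j\ne r$. Take a smooth $\chi$ with $\chi(1/r)=1$, whose support lies in $(0,1)$ and contains no other point of $\bigcup_jr_j^{-1}\mathbb Z$. Let $g=\sum_{k=0}^{n-1}a_k\chi(\cdot/d-k)$. By (C3), $\|g\|^2\le Cn^{2H}\sum a_k^2$. Also $Q_{rn}(g)\ge cn^{2H-1}\sum a_k^2$, and $Q_{r_jn}(g)=0$ for $r_j\ne r$.

The $\mu_i$ of Section 6.1 are the eigenvalues of the form $-\frac12\sum z_jQ_{r_jn}$ on $\cH$. By the min--max principle, at least $n$ of them satisfy $|\mu_i|\ge c/n$. Hence $\varsigma^2=\lim2n\sum\mu_i^2>0$.

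A suitable dilation of $y=-\ln(1+u)$ is admissible in the definition of $\kappa_H$, so $\kappa_H<\infty$. Now let $y$ be any admissible function. On $[0,\infty)$ put $p=e^{2y}/\int_0^\infty e^{2y}$ and $F=\int_0^\infty y'^2p\ge1$. Since $y$ is uniformly continuous, $p$ is bounded and vanishes at infinity. H\"older's inequality gives
\[
F\le\|y'\|_{L^q}^2(\sup p)^{2/q},\qquad \sup p\le2\int_0^\infty|y'|p\le2\sqrt F.
\]
By (C2), $1\le F^H\le C\|y\|^2$. Thus $\kappa_H>0$.
\end{proof}

\end{document}
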